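# Inference of common ancestors from dependence alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steudel and Ay showed that sufficiently redundant observations must have a common ancestor in every Bayesian net that contains them. We strengthen their decomposition of ancestral information, for random variables, by a non-negative term that accounts for the dependence among the observations. As a consequence, if no more than $c$ observations have a common ancestor, their multi-information is at most $c$ times their dual total correlation. The earlier bound was $c-1$ times the joint entropy, which can be arbitrarily larger. We prove that the optimal constant in the new bound is $c-1$ up to an error that decays faster than every power of $c$, and that it exceeds $c-1$ for $c=2,3$. The bound extends to real-valued variables and to strings, but it does not follow from Shannon-type inequalities. For every $c\ge2$ we also determine, up to closure, all possible values of the information that a reference variable has about subsets of the observations.

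## 1 Introduction

When only part of a system is measured, many directed acyclic graphs (DAGs) can serve as its causal model, and one looks for features that all of them share. The oldest result of this kind is Reichenbach's principle [1]. In graphical terms, it says that two dependent variables have a common ancestor, where every node counts as its own ancestor.

Steudel and Ay [2] made this principle quantitative for $n$ observations $X=(X_1,\dots,X_n)$. Suppose that every ancestor of $X_i$ is an ancestor of at most $d_i$ observations. Their main theorem [2, Theorem 7] gives

$$I(Y:X)\ \ge\ \sum_{i=1}^n \frac1{d_i}\,I(Y:X_i)\tag{1}$$

for a reference variable $Y$ that depends on the system only through $X$. If no external reference is available, they take $Y=X$. When all $d_i\le c$, this bounds the multi-information, or total correlation:

$$\mathrm{TC}:=\sum_i H(X_i)-H(X)\ \le\ (c-1)\,H(X).\tag{2}$$

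A violation of (2) proves that more than $c$ observations have a common ancestor [2, Theorem 10].

The right hand side of (2) counts randomness that has nothing to do with dependence. Take $n$ copies of one fair bit and attach a private fair bit to each copy. A common ancestor of all $n$ observations is still needed, yet (2) now holds with $c=2$. The monogamy inequality of Chaves et al. [3],

$$\sum_{i\neq j}I(X_i:X_j)\le(c-1)H(X_j),\tag{3}$$

also becomes uninformative once enough private noise is attached. We will see that this happens to every test derived from the Shannon inequalities.

It is natural to discard the part of each $X_i$ that cannot be predicted from the remaining observations $X_{-i}$. What is left is Han's dual total correlation [4],

$$\mathrm{DTC}:=H(X)-\sum_i H(X_i\,|\,X_{-i}).$$

Our main result strengthens (1) and yields the following principle.

**Common cause principle for noisy observations (informal version).** *If $\mathrm{TC}>c\cdot\mathrm{DTC}$, then more than $c$ of the observations have a common ancestor in any Bayesian net containing them. For large $c$, the factor $c$ can be lowered to $c-1+o(1)$. It can never be lowered below $c-1$.*

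Thus the joint entropy in (2) can be replaced by a measure of dependence at almost no cost in the constant.

Section 2 constructs the reference variable on which the argument rests, and Section 3 contains the main theorem. In Section 4 we study the optimal constant, treat strings, and show that neither the axioms of [2] nor the data used there would have sufficed. Related work is discussed in Section 5. The longer proofs are in the appendices.

## 2 Reference variables and Bayesian nets

A Bayesian net is a finite DAG whose nodes are random variables, each independent of its non-descendants given its parents. The nodes may take values in arbitrary standard Borel spaces. Observations and reference variables are finite-valued unless we say otherwise, and logarithms are natural.

We write $[n]=\{1,\dots,n\}$ and $X_S=(X_i)_{i\in S}$, and similarly $X_{<j}$ and $X_{>j}$. The chain rule gives

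$$\begin{aligned}
\mathrm{TC}&=\sum_i I(X_i:X_{<i})=\sum_{j<i}I(X_j:X_i\,|\,X_{<j}),\\
\mathrm{DTC}&=\sum_j I(X_j:X_{>j}\,|\,X_{<j}),\\
\mathrm{TC}+\mathrm{DTC}&=\sum_i I(X_i:X_{-i}).
\end{aligned}\tag{4}$$

**Definition 1 (model and its order).** A *model* of $X_1,\dots,X_n$ is a Bayesian net in which each $X_i$ is a function of a non-empty set $O_i$ of nodes. The set $an(X_i)$ consists of $O_i$ and its ancestors. The *order* of a node $v$ is the number of indices $i$ with $v\in an(X_i)$. The order of the model is the largest order of a node, and $d_i$ is the largest order of a node in $an(X_i)$.

Given weights $w_1,\dots,w_n\ge0$, put

$$w(v)=\sum_{i:\,v\in an(X_i)}w_i,\qquad A_w=\{v: w(v)>1\},\qquad \lambda_w=\max\Big\{0,\sum_i w_i-1\Big\}.$$

The set $A_w$ is ancestral, that is, it contains the parents of each of its elements. For $w_i=1/d_i$ it is empty, because a node of order $k$ lies only in sets $an(X_i)$ with $d_i\ge k$.

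The first lemma is essentially Theorem 7 and Corollary 8 of [2]. For $A_w=\emptyset$, its validity for arbitrary reference variables is also known as the mutual information form of Finner's inequality [5, 6]. We include a proof of the version we need.

**Lemma 2 (weighted decomposition).** *In every model, and for every $W$ jointly distributed with $X$,*

$$\sum_i w_i\,I(W:X_i)\ \le\ I(W:X)+\lambda_w\,I(A_w:X).$$

*Proof.* Redraw $W$ from its conditional distribution given $X$, using fresh randomness. This changes none of the terms and makes $W$ independent of the nodes given $X$.

List the nodes $V_1,\dots,V_r$ in a topological order that starts with $A_w$. Let $pa_k$ be the parents of $V_k$, and put

$$x_k=I(W:V_k\,|\,V_{<k}),\qquad \delta_k=I(V_k:V_{<k}\,|\,pa_k).$$

The Markov condition gives $\delta_k=0$. By the chain rule and data processing,

$$\sum_k x_k=I(W:X),\qquad \sum_{V_k\in A_w}x_k=I(W:A_w)\le I(X:A_w).$$

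Fix $i$, let $B=an(X_i)$, and let $B_{<k}$ be the part of $B$ listed before $V_k$. If $V_k\in B$, then $B_{<k}$ contains $pa_k$, so

$$I(W:V_k\,|\,B_{<k})\le I(W,V_{<k}:V_k\,|\,B_{<k})\le\delta_k+x_k.$$

The left hand sides, summed over $V_k\in B$, give $I(W:B)\ge I(W:X_i)$. Multiplying by $w_i$ and summing over $i$, we obtain

$$\sum_i w_i\,I(W:X_i)\le\sum_k w(V_k)\,(x_k+\delta_k).\tag{5}$$

The claim follows because $w(v)\le1$ outside $A_w$ and $w(v)\le1+\lambda_w$ on $A_w$. $\square$

We are free to design $W$. It should know a lot about each single $X_i$ and little about the whole of $X$. One sweep of the Gibbs sampler produces such a variable.

Let $Y$ be jointly distributed with $X$, and let $J\subseteq[n]$. Start from the configuration $X$ and visit the indices $j\in J$ in increasing order. At each visit, replace the $j$-th entry by a fresh sample $Z_j$ from the conditional distribution of $X_j$ given $(X_{-j},Y)$, evaluated at $Y$ and the *current* values of the other entries. We call $Z=(Z_j)_{j\in J}$ a *sweep of $J$ given $Y$*. The symbol $X$ always denotes the original configuration.

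**Lemma 3 (properties of a sweep).**

(i) *After each step, $Y$ and the current configuration have the same joint distribution as $Y$ and $X$.*

(ii) $H(Z\,|\,X,Y)=\sum_{j\in J}H(X_j\,|\,X_{-j},Y)$.

*Proof.* Resampling one coordinate from its conditional distribution preserves the joint distribution, which gives (i) by induction.

Given $X$, $Y$ and the earlier samples, the distribution of $Z_j$ depends only on $Y$ and the current entries other than $j$. By (i), these are distributed like $(Y,X_{-j})$. The conditional entropy of $Z_j$ is therefore $H(X_j\,|\,X_{-j},Y)$, and the chain rule gives (ii). $\square$

In particular, a sweep of $[n]$ with constant $Y$ satisfies $I(Z:X)=\mathrm{DTC}$.

## 3 Information shared among the observations

Inequality (1) measures the redundancy of the observations with respect to $Y$. Each observation $X_j$ can also serve as a reference for the later ones, once $Y$ and the earlier ones are known. The corresponding weighted redundancy is

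$$r_j:=\sum_{i>j}w_i\,I(X_j:X_i\,|\,Y,X_{<j})-I(X_j:X_{>j}\,|\,Y,X_{<j}).$$

Our main theorem says that the partial sums of these redundancies can be added to the lower bound in (1).

**Theorem 4 (strengthened decomposition of ancestral information).** *In every model of $X$, for all weights $w_i\ge0$ and every $Y$ jointly distributed with $X$,*

$$I(Y:X)+\lambda_w\,I(A_w:X)\ \ge\ \sum_{i=1}^n w_i\,I(Y:X_i)+\max_{0\le m\le n}\sum_{j=1}^m r_j.\tag{6}$$

*In particular, for $w_i=1/d_i$,*

$$I(Y:X)\ \ge\ \sum_{i=1}^n\frac1{d_i}\,I(Y:X_i)+\max_{0\le m\le n}\sum_{j=1}^m r_j.\tag{7}$$

The proof is in Appendix A. The maximum is non-negative because $m=0$ is allowed, so (7) implies (1). The observations may be numbered in any order.

The additional term can account for almost all of $I(Y:X)$. Consider the example from [2, Section 4.3] in which the $X_i$ are independent fair bits and $Y=(X_i\oplus X_j)_{i<j}$. Here $I(Y:X)=(n-1)\log2$, and we may take $d_i=1$. The lower bound in (1) is $0$, while that in (7) is $r_1=(n-2)\log2$.

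Unlike (1), the theorem remains informative when $Y$ is constant.

**Corollary 5 (inference of common ancestors from dependence).** *Let $1\le c\le n$. In any model of $X$, the set $A_{c+1}$ of common ancestors of more than $c$ observations satisfies*

$$(n-c)\,I(A_{c+1}:X)\ \ge\ \mathrm{TC}-c\cdot\mathrm{DTC}.$$

*In particular, if $X$ has a model of order at most $c$, then*

$$\mathrm{TC}\le c\cdot\mathrm{DTC}.\tag{8}$$

*Proof.* In (6), take $Y$ constant, $w_i=1/c$ and $m=n$. Then $A_w=A_{c+1}$ and $\lambda_w=n/c-1$. By (4), $\sum_j r_j=\mathrm{TC}/c-\mathrm{DTC}$. $\square$

## 4 Structural implications of dependence

### 4.1 The optimal threshold for random variables

Let $\kappa_c$ be the smallest constant such that $\mathrm{TC}\le\kappa_c\,\mathrm{DTC}$ holds for all $n$ and all observations with a model of order at most $c$. Combining two partial sweeps removes almost all of the gap between the constants in (2) and (8).

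**Theorem 6 (optimal constant).** *For every $c\ge2$,*

$$\max\Big\{c-1,\ \frac{c-1-\log c}{\log c-1+1/c}\Big\}\ \le\ \kappa_c\ \le\ c.$$

*In particular $\kappa_2>1.58$ and $\kappa_3>2.08$. As $c\to\infty$,*

$$\kappa_c\ \le\ c-1+\exp\Big(-\big(\tfrac14-o(1)\big)\frac{(\log c)^2}{\log\log c}\Big).\tag{9}$$

The proof is in Appendix B. We add three remarks.

**(a)** Without structural assumptions, the sharp comparison is $\mathrm{TC}\le(n-1)\,\mathrm{DTC}$; see [7, Lemma 4.13]. In (8), the order of the model takes the place of the number of observations.

**(b)** By (4), attaching independent private noise to the observations changes neither $\mathrm{TC}$ nor $\mathrm{DTC}$.

**(c)** The inequality $\mathrm{TC}\le\kappa_c\,\mathrm{DTC}$ also holds for real-valued observations with $\sum_i I(X_i:X_{-i})<\infty$, where the two quantities are defined by the first and last lines of (4). To see this, quantize each $X_i$ along an increasing sequence of finite partitions that generates the Borel sets. The quantized variables have the same model, and the unconditional mutual informations in (4) converge [7, Proposition 3.4].

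**Example (noisy parity checks).** Let $U$ be uniform on $\mathbb F_2^k$. For each of the $n=2^k-1$ non-zero vectors $a$, observe $X_a=\langle a,U\rangle\oplus N_a$. The $N_a$ are independent noise bits, each of entropy $\theta\log2$, where $0<\theta<1$ is fixed.

The observations are uniform and pairwise independent. Hence (3), like every test based on pairwise marginals, detects nothing. Since $H(X)\ge n\theta\log2$, inequality (2) holds as soon as $c\ge1/\theta$.

On the other hand, $H(X)\le(k+n\theta)\log2$ and $H(X_a\,|\,X_{-a})\ge\theta\log2$. Thus $\mathrm{DTC}\le k\log2$ and $\mathrm{TC}\ge(n(1-\theta)-k)\log2$. By (8), every model contains a common ancestor of at least

$$\frac{(1-\theta)\,n}{\log_2(n+1)}-1$$

observations.

### 4.2 Common ancestors of strings

The sweep is a probabilistic construction, but its consequence carries over to Kolmogorov complexity $K$. We use a theorem of Hammer et al. [8]: a linear inequality that holds for the joint entropies of all tuples of finite-valued random variables also holds, up to $O(\log N)$, for the complexities of strings of length at most $N$.

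**Corollary 7 (common ancestors of strings).** *Fix a DAG whose nodes are strings of length at most $N$. Suppose that the algorithmic mutual information of each node with its non-descendants, given its parents, is $O(\log N)$. If no more than $c$ of the nodes $s=(s_1,\dots,s_n)$ have a common ancestor, then*

$$\sum_i K(s_i)-K(s)\ \le\ c\Big(K(s)-\sum_i K(s_i\,|\,s_{-i})\Big)+O(\log N).$$

*Proof.* Inequality (5) holds for any joint distribution of the nodes, even if the $\delta_k$ do not vanish. Use it in place of Lemma 2 in Appendix A, with $Y$ constant, $w_i=1/c$ and $m=n$. This gives the unconditional inequality $\mathrm{TC}\le c\,\mathrm{DTC}+c\sum_k\delta_k$. It transfers to strings by [8], and there each $\delta_k$ is $O(\log N)$. $\square$

### 4.3 Could the original framework suffice?

The framework of [2] has two features. Its proofs use only normalization, non-negativity, symmetry and the chain rule of mutual information. Its data are only the numbers $I(Y:X_S)$. We now describe the limits of each.

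A *polymatroid* is a monotone submodular set function $h$ with $h(\emptyset)=0$. For disjoint sets, the expression

$$I_h(A:B\,|\,C)=h(A\cup C)+h(B\cup C)-h(A\cup B\cup C)-h(C)$$

then satisfies the axioms of [2]. An entropic constraint for a DAG is of *Shannon type* if it holds for every polymatroid on the nodes for which $I_h$ obeys the local Markov condition.

Let $G_2$ be the DAG with leaves $X_1,\dots,X_n$ and, for each pair $\{i,j\}$, a root $R_{ij}$ with children $X_i$ and $X_j$. It has order two.

**Proposition 8 (private noise defeats all Shannon-type tests).** *Let $X_1,\dots,X_n$, $n\ge3$, have any joint distribution. For every sufficiently large $b$ there is a polymatroid $h$ on the nodes of $G_2$ that obeys the local Markov condition and satisfies $h(X_S)=H(X_S)+b|S|$ for all $S\subseteq[n]$.*

The proof is in Appendix C. The numbers $H(X_S)+b|S|$ are the entropies of the observations after private noise of entropy $b$ has been attached to each. No Shannon-type test can then detect a common ancestor of even three observations. Since $n$ identical bits violate (8) for $c\le n-2$, inequality (8) is not of Shannon type for $2\le c\le n-2$. In particular, Theorem 4 does not hold for all abstract measures of mutual information.

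Steudel and Ay asked what the values $I(Y:X_S)$ reveal about the class of models. As far as the order is concerned, the next theorem gives the answer. Applying Lemma 2 to groups of observations, inside every subsystem, exhausts these data.

**Theorem 9 (all constraints on the information of a reference variable).** *Let $2\le c\le n$, and let $f:2^{[n]}\to[0,\infty)$ satisfy $f(\emptyset)=0$. The following are equivalent.*

(i) *$f$ is a limit of functions $S\mapsto I(Y:X_S)$, where $X$ has a model of order at most $c$.*

(ii) *For every non-empty $T\subseteq[n]$,*

$$\sum_{\emptyset\ne S\subseteq T}w_S\,f(S)\le f(T)$$

*whenever the weights $w_S\ge0$ satisfy $\sum_{S:\,S\cap e\neq\emptyset}w_S\le1$ for all $e\subseteq T$ with $|e|\le c$.*

*In (i), $Y$ can be taken to be a function of $X$.*

The proof is in Appendix D. Any further constraint on the order must therefore involve other quantities, such as the $r_j$.

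## 5 Discussion

We have shown that the ratio of two standard measures of dependence is a lower bound on the order of every model. The new step is to use a Gibbs sweep as the reference variable. Its total information about the observations is exactly $\mathrm{DTC}$, while its informations about the single observations add up to at least $\mathrm{TC}$.

Several lines of work have followed [2]. Fritz and Chaves [9] and Chaves et al. [3] derived Shannon-type constraints systematically. Weilenmann and Colbeck [10] found non-Shannon constraints for three observations with pairwise ancestors and for other small structures. These are the closest predecessors of (8) that we know, while (8) applies to all $n$ and $c$. Chicharro and Nguyen [11] extended (1) to conditional and unique information, and Chicharro [12] studied causal entropic inequalities within families of distributions with shared marginals. Wang and Gohari [13] obtained inequalities of the form (1) from partial independence. Beyond entropies, there are tests based on covariances [14] and the inflation hierarchy, which uses the full distribution and is complete in the limit [15].

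Our proofs also borrow ideas. Deriving non-Shannon inequalities from resampled variables goes back to Zhang and Yeung [16]. Austin [7] constructed auxiliary variables whose information about $X$ is at most $\mathrm{DTC}$ by conditioning on a subset of the coordinates, in order to decompose distributions into near-products. The difference $\mathrm{TC}-\mathrm{DTC}$ is the O-information of Rosas et al. [17], and Varley [18] proposed the differences $\mathrm{TC}-k\cdot\mathrm{DTC}$ as measures of higher-order redundancy. Corollary 5 gives these differences a causal meaning.

We have not determined $\kappa_c$ exactly. In particular, we do not know whether $\kappa_c=c-1$ for any $c\ge4$.

## Appendix A. Proof of Theorem 4

Fix $m$, let $Z$ be a sweep of $[m]$ given $Y$, and put $W=(Y,Z)$. By Lemma 3,

$$\begin{aligned}
I(W:X)&=I(Y:X)+H(Z\,|\,Y)-H(Z\,|\,X,Y)\\
&=I(Y:X)+H(X_{[m]}\,|\,Y)-\sum_{j\le m}H(X_j\,|\,X_{-j},Y)\\
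&=I(Y:X)+\sum_{j\le m}I(X_j:X_{>j}\,|\,Y,X_{<j}).
\end{aligned}$$

Now fix $i$ and let $k=\min\{i-1,m\}$. After $k$ steps the current configuration is $(Z_{[k]},X_{>k})$, which still contains the original $X_i$. Lemma 3(i) therefore gives

$$\begin{aligned}
I(W:X_i)&\ge I(Y,Z_{[k]}:X_i)=I(Y,X_{[k]}:X_i)\\
&=I(Y:X_i)+\sum_{j\le m,\ j<i}I(X_j:X_i\,|\,Y,X_{<j}).
\end{aligned}$$

Insert both expressions into Lemma 2 and collect the terms belonging to each $j$. The result is

$$\sum_i w_i\,I(Y:X_i)+\sum_{j\le m}r_j\ \le\ I(Y:X)+\lambda_w\,I(A_w:X).$$

Maximizing over $m$ proves (6). Inequality (7) follows because $A_w$ is empty for $w_i=1/d_i$. $\square$

## Appendix B. Proof of Theorem 6

The bound $\kappa_c\le c$ follows from (8).

**Lower bounds.** For $c$ identical fair bits, $\mathrm{TC}=(c-1)\log2$ and $\mathrm{DTC}=\log2$. Hence $\kappa_c\ge c-1$.

For the second bound, let $n>c$. Take independent standard Gaussian roots $R_e$, one for each $c$-element subset $e$ of $[n]$, and let $X_i=\sum_{e\ni i}R_e$. The correlation matrix $\Sigma$ has off-diagonal entries $\rho=(c-1)/(n-1)$. Its eigenvalues are $c$, once, and $1-\rho$, with multiplicity $n-1$. As $n\to\infty$,

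$$2\,\mathrm{TC}=-\log\det\Sigma\ \longrightarrow\ c-1-\log c,$$

$$2(\mathrm{TC}+\mathrm{DTC})=\sum_i\log(\Sigma^{-1})_{ii}=n\log\Big(\frac1{nc}+\frac{n-1}{n(1-\rho)}\Big)\ \longrightarrow\ c-2+\frac1c.$$

Thus $2\,\mathrm{DTC}\to\log c-1+1/c$, and remark (c) gives the stated bound.

It remains to prove (9). Fix a model of order at most $c$ and put

$$\Delta=\frac{\mathrm{TC}-(c-1)\,\mathrm{DTC}}{c}.$$

We may assume $\Delta\ge0$.

**Step 1: an averaged profile.** Define

$$\beta(J)=H(X_J)-\sum_{j\in J}H(X_j\,|\,X_{-j}).$$

Then $\beta(\emptyset)=0$ and $\beta([n])=\mathrm{DTC}$. For $i\notin J$, the increment

$$\beta(J\cup\{i\})-\beta(J)=I(X_i:X_{-i})-I(X_i:X_J)$$

is non-negative and does not increase when $J$ grows.

Let $J_t$ contain each index independently with probability $t$, and put $g(t)=\mathrm{DTC}-\mathbb E\,\beta(J_t)$. Differentiating this polynomial one index at a time and using (4), we get

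$$-g'(t)=\mathrm{TC}+\mathrm{DTC}-\sum_i\mathbb E\,I(X_i:X_{J_t\setminus\{i\}}).\tag{10}$$

So $g$ is convex and non-increasing, with values in $[0,\mathrm{DTC}]$.

**Step 2: two sweeps.** Fix disjoint sets $J,K,L,M\subseteq[n]$. Let $Z$ be a sweep of $J$ and $Z'$ a sweep of $K$, with $Y$ constant. Both start from $X$, and they are independent given $X$. Put $W=(Z,Z')$. Lemma 3 gives

$$I(W:X_i)\ge\begin{cases}I(X_J:X_i),& i\notin J,\\ I(X_K:X_i),& i\in J,\end{cases}\tag{11}$$

and

$$I(W:X)=\beta(J)+H(Z'\,|\,Z)-H(Z'\,|\,X).$$

To bound $H(Z'\,|\,Z)$ we use an identity familiar from the study of common information (compare [8, 16]):

$$\begin{aligned}
H(Z'|Z)={}&I(X_L:X_M|Z)-I(X_L:X_M|Z,Z')\\
&+H(Z'|Z,X_L)+H(Z'|Z,X_M)-H(Z'|Z,X_L,X_M).
\end{aligned}$$

The last entropy is at least $H(Z'|Z,X)=H(Z'|X)$. Therefore

$$\begin{aligned}
I(W:X)\le{}&\beta(J)+I(X_L:X_M|Z)\\
&+\big[H(Z'|X_L)-H(Z'|X)\big]+\big[H(Z'|X_M)-H(Z'|X)\big].
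\end{aligned}$$

By Lemma 3, the brackets equal $\beta(K\cup L)-\beta(L)$ and $\beta(K\cup M)-\beta(M)$. By Lemma 3(i) and the monotonicity of $\beta$,

$$\begin{aligned}
I(X_L:X_M|Z)&=I(X_L:X_M|X_J)\\
&=\beta(J\cup L)-\beta(J)-\big[\beta(J\cup L\cup M)-\beta(J\cup M)\big]\\
&\le\beta(J\cup L)-\beta(J).
\end{aligned}$$

Altogether,

$$I(W:X)\le\beta(J\cup L)+\beta(K\cup L)+\beta(K\cup M)-\beta(L)-\beta(M).\tag{12}$$

**Step 3: averaging.** Let $t,u>0$ with $t+u\le1/2$. Put each index independently into $J,K,L,M$ with probabilities $t,t,u,u$, and otherwise into none of them. For each outcome, Lemma 2 gives $\sum_i I(W:X_i)\le c\,I(W:X)$.

Conditionally on the placement of $i$, both $J\setminus\{i\}$ and $K\setminus\{i\}$ are distributed like $J_t\setminus\{i\}$. By (10), the right hand sides of (11) have expected sum $\mathrm{TC}+\mathrm{DTC}+g'(t)$. The right hand side of (12) has expectation $\mathrm{DTC}+2g(u)-3g(t+u)$. It follows that

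$$3g(t+u)+\Delta\ \le\ 2g(u)-\frac{g'(t)}c\ \le\ 2g(u)+\frac{2g(t/2)}{ct}.\tag{13}$$

The last step uses $g(t/2)\ge g(t)-\frac t2g'(t)\ge-\frac t2g'(t)$, which follows from convexity.

**Step 4: iteration.** Let $k\ge1$ and $\tau>0$ satisfy $(2k+2)\tau\le1/2$. Apply (13) with $t=2\tau$ and $u=t,2t,\dots,kt$, dropping $\Delta$ in all but the last application. Since $\frac13\sum_{j\ge0}(2/3)^j=1$ and $g(2\tau)\le g(\tau)$, we obtain

$$g\big((2k+2)\tau\big)+\frac\Delta3\ \le\ \Big[\Big(\frac23\Big)^k+\frac1{c\tau}\Big]\,g(\tau).\tag{14}$$

Choose $k=\lceil\log_{3/2}\sqrt c\,\rceil$ and $\tau_j=(2k+2)^j/\sqrt c$. Let $p$ be the largest integer with $\tau_p\le1/2$. Then

$$p=\big(\tfrac12+o(1)\big)\frac{\log c}{\log\log c},$$

so $p\ge1$ for large $c$. For $0\le j<p$, inequality (14) gives

$$g(\tau_{j+1})+\frac\Delta3\le\frac2{\sqrt c}\,g(\tau_j).$$

Hence $\Delta\le3(2/\sqrt c)^p\,\mathrm{DTC}$. This means $\kappa_c\le c-1+3c\,(2/\sqrt c)^p$, which proves (9). $\square$

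## Appendix C. Proof of Proposition 8

Write a set of nodes as $(E,S)$, where $E$ is a set of pairs indexing roots and $S\subseteq[n]$ indexes leaves. We say that $E$ *meets* a set of indices if one of its pairs intersects that set. Define

$$h_1(E,S)=\begin{cases}0,&\text{if $E$ meets $S$},\\ H(X_S),&\text{otherwise.}\end{cases}$$

This function need not be submodular, but $I_{h_1}$ satisfies the local Markov equalities. For a leaf, all four terms in the equality vanish. For a root $R_e$, we have $h_1(\{e\},\emptyset)=0$, and adding $R_e$ to its non-descendants does not change $h_1$.

Next consider the finitely many Bayesian nets on $G_2$ with the following properties: the roots are independent fair bits, each leaf is the sum modulo $2$ of some of its parents, and the leaves are mutually independent. Empty sums are allowed. Let $h_0$ be the sum of the entropy functions of these nets. It is submodular, obeys the local Markov condition, and is additive on sets of leaves.

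We claim that for distinct nodes $u,v$ outside a set $C=(E,S)$,

$$I_{h_1}(u:v\,|\,C)<0\quad\Longrightarrow\quad I_{h_0}(u:v\,|\,C)>0.\tag{15}$$

If $E$ meets $S$, then $I_{h_1}(u:v\,|\,C)=0$. So assume that it does not. In particular, no pair containing an element of $S$ belongs to $E$. Whenever $I_{h_1}$ can be negative, we exhibit one of the above nets in which $u$ and $v$ are dependent given $C$. Leaves that are not mentioned are zero.

1. *Two roots $R_e,R_f$.* The value of $I_{h_1}$ is zero unless both $e$ and $f$ intersect $S$. If they share an index $i\in S$, take $X_i=R_e\oplus R_f$. Otherwise choose $i\in e\cap S$ and $j\in f\cap S$, and take $X_i=R_e\oplus R_{ij}$ and $X_j=R_f\oplus R_{ij}$.

2. *A root $R_e$ and a leaf $X_i$.* The value is zero unless $e$ intersects $S\cup\{i\}$. If $i\in e$, take $X_i=R_e$. Otherwise choose $j\in e\cap S$, and take $X_i=R_{ij}$ and $X_j=R_e\oplus R_{ij}$.

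3. *Two leaves $X_i,X_j$.* If $E$ does not meet $\{j\}$, the value is $I(X_i:X_j|X_S)$ or $H(X_j|X_S)$, and hence non-negative. The same holds with $i$ and $j$ exchanged. If $E$ meets both, the value is $-H(X_S)$, which can be negative only if $S\ne\emptyset$. Choose $l\in S$ and $e\in E$ with $i\in e$. Take $X_i=R_e\oplus R_{il}$, $X_j=R_{jl}$ and $X_l=R_{il}\oplus R_{jl}$.

In each of these nets the non-zero leaves are linearly independent forms in the roots, so the leaves are mutually independent. Given $C$, the sum $u\oplus v$ is known while $u$ is uniform. This proves (15).

A set function $h$ is submodular if all the finitely many quantities $I_h(u:v\,|\,C)$ are non-negative. By (15), $h_1+ah_0$ is therefore submodular for large $a$. It obeys the local Markov condition, and on sets of leaves it differs from $H$ by an additive function.

Adding a further additive function changes no mutual information of disjoint sets. For large $b$, we can choose one that makes the sum monotone and equal to $H(X_S)+b|S|$ on sets of leaves. $\square$

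## Appendix D. Proof of Theorem 9

**(i) implies (ii).** Apply Lemma 2 to the observations $X_S$, $\emptyset\ne S\subseteq T$, which together are equivalent to $X_T$. For a node $v$, let $e=\{i\in T: v\in an(X_i)\}$. Then $|e|\le c$, and the weight of $v$ is $\sum_{S\cap e\ne\emptyset}w_S\le1$. So $A_w$ is empty, and the resulting inequality passes to limits.

**(ii) implies (i).** If $f([n])=0$, then (ii) forces $f=0$ and a constant $Y$ will do. Assume $f([n])>0$.

We first write $f$ as a minimum, in analogy with the representation of totally balanced games by Kalai and Zemel [19]. For each non-empty $T$, the maximum of $\sum_S w_Sf(S)$ over the weights in (ii) equals $f(T)$, because putting weight one on $T$ alone is feasible. Linear programming duality gives numbers $x^T_e\ge0$, indexed by the non-empty $e\subseteq T$ with $|e|\le c$, such that

$$f_T(S):=\sum_{e:\,e\cap S\ne\emptyset}x^T_e\ \ge\ f(S)\quad(S\subseteq T),\qquad f_T(T)=f(T).$$

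Hence $f(S)=\min_{T\supseteq S}f_T(S)$ for non-empty $S$.

For a large number $N$, take the following independent roots.

- For each pair $\{i,j\}$, a root $M_{ij}$ is uniform on the non-empty subsets of $[n]$. Its children are $X_i$ and $X_j$.
- For each $(T,e)$ as above, a bit $B_{T,e}$ equals $1$ with probability $\exp(-Nx^T_e)$. Its children are the $X_i$ with $i\in e$.

Set $X_i=1$ if all the $M_{ij}$, $j\ne i$, equal one set $T$, this set contains $i$, and $B_{T,e}=1$ for all $e\ni i$. Otherwise set $X_i=0$. Since $c\ge2$, this model has order at most $c$.

For non-empty $S$, let $p_S$ be the probability that $X_i=1$ for all $i\in S$. On this event all members of $S$ see the same set $T$, because any two of them share a root $M_{ij}$. Therefore

$$p_S=\gamma_S\sum_{T\supseteq S}\exp\big(-Nf_T(S)\big),$$

where $\gamma_S>0$ is the probability that all $M_{ij}$ with $\{i,j\}\cap S\ne\emptyset$ take one prescribed value. As $\gamma_S$ does not depend on $N$, we get $\log(1/p_S)=Nf(S)+O(1)$.

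We turn these probabilities into mutual informations by means of a rare binary reference variable, a device also used in [20]. Let $Y=X_1X_2\cdots X_n$ and $p=p_{[n]}$. The binary entropy function satisfies $\eta(q)=q\log(1/q)+O(q)$ uniformly on $(0,1]$, so

$$I(Y:X_S)=\eta(p)-p_S\,\eta(p/p_S)=p\log(1/p_S)+O(p)=p\,\big(Nf(S)+O(1)\big).$$

Finally, take $\lceil1/(Np)\rceil$ independent copies of the whole construction and combine corresponding variables into tuples. The order is unchanged, $Y$ remains a function of $X$, and the mutual informations add. Since $f([n])>0$, we have $Np\to0$ as $N\to\infty$. The resulting values therefore converge to $f(S)$ for every $S$. $\square$
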